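\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hn}{\hat h_n}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\title{Logarithmic subsamples suffice for efficient learning in reproducing kernel Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

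\begin{document}
\maketitle

\begin{abstract}
Subsampling makes kernel methods cheaper to train, but less accurate. Averaging many subsampled estimators removes their variance and leaves their bias: with Horvitz--Thompson weights, each subsample must in general contain far more than $\sqrt n$ of the $n$ observations for the average to be efficient. We show that complex-valued weights remove this bias to all orders. For any bounded kernel and any convex analytic loss, the estimator computed from a Poisson subsample of size $s$ has the full-data estimator as its mean, up to an error exponentially small in $s$. With a fixed regularization parameter, one pass over blocks of barely more than $\log n$ points then yields the limit distribution of the full-data estimator. With a vanishing parameter, subsamples of size $O(D\log n)$ suffice, where $D$ is the number of degrees of freedom, as long as the fitted values stay in a bounded range on which the loss is strongly convex. We prove that this order is optimal in the worst case, and that analyticity cannot be dropped.
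\end{abstract}

\section{Introduction}

Training a kernel method on $n$ observations involves a Gram matrix with $n^2$ entries. On large datasets, the time and memory that this requires have motivated many approximations. The ideal one would solve only very small problems and still return an estimator that is statistically indistinguishable from the empirical risk minimizer (ERM).

A first family of methods replaces the Gram matrix by one of low rank, through random features \citep{rahimi}, Nystr\"om landmarks \citep{rudi} or sketches \citep{yang}. The rank needed for a given accuracy depends on the spectrum of the kernel. A second family keeps the kernel and reduces the data. Optimal subsampling \citep{wang18} draws $s$ points with nonuniform probabilities and minimizes a risk with Horvitz--Thompson weights. \citet{vs} developed this approach in reproducing kernel Hilbert spaces (RKHSs), where they obtained Gaussian limits and optimal probabilities. Their final fit needs only $s^2$ Gram entries, but its error is of order $s^{-1/2}$, so that matching the ERM requires $s$ of order $n$. Stratification \citep{wang26} and kernel thinning \citep{gong} are other ways to improve a single subsample.

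One may instead average the estimators fitted on many subsamples. The obstacle is then the bias. Horvitz--Thompson weights make the risk unbiased, but its minimizer has a bias of order $1/s$, and efficiency requires $s\gg\sqrt n$ \citep{zhang13,rosenblatt}. Jackknife and Taylor corrections of a fixed order lead to smaller powers of $n$ \citep{zhang13,jiao,koltchinskii}. Multilevel randomization \citep{blanchet,asi} achieves a small expected sample size, but occasionally uses polynomially many points. More is known for least squares. Averaged kernel ridge regression attains optimal rates in well-specified models \citep{zhang15,shang}, volume sampling is exactly unbiased \citep{derezinski}, and the bias of stochastic gradient descent decays exponentially \citep{jain}. These three results rely on the linearity of the gradient.

In this work, we determine how small the subsamples can be, for losses that need not be quadratic. We keep Poisson subsampling and change only the weights. They remain zero outside the subsample, but they are complex and satisfy $\E w^r=1$ for every integer $r\ge1$, whereas Horvitz--Thompson weights satisfy this for $r=1$ only. The bias of the resulting estimator is at most $\exp(-cs/D)$, where $D$ is the number of degrees of freedom and is at most the inverse of the regularization parameter. In the setting of \citet{vs}, the required subsample size therefore drops from $\sqrt n$ to $\log n$. For instance, kernel logistic regression attains the limit distribution of the ERM with barely more than $n\log n$ kernel evaluations, whatever the spectrum of the kernel. Conversely, no statistic averaged over polynomially many subsamples can work below the order $D\log n$ in the worst case.

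The method is inspired by \citet{stefanski} and \citet{novick}, who cancel Gaussian measurement errors by adding imaginary Gaussian noise. The link between analyticity and unbiased simulation from few samples appears, for one coin, in \citet{nacu}. Our proof uses an analytic martingale, in the spirit of \citet{edgar}, and our lower bound combines the inequality of \citet{bhattacharyya} with polynomial approximation. To our knowledge, the weights and their analysis are new. The main difficulty is that the estimator is holomorphic in the weights only locally. We show that its martingale property itself keeps it in the region where it is holomorphic.

Section~\ref{sec:background} gives the setting. Section~\ref{sec:bias} introduces the weights and bounds the bias. Section~\ref{sec:aggregated} studies the averaged estimator, and Section~\ref{sec:lower} contains the lower bounds. The proofs are in Appendix~\ref{sec:proofs}.

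\section{Background}\label{sec:background}

Let $(X_i,Y_i)_{1\le i\le n}$, with $n\ge3$, be observations in $\mathcal X\times\mathcal Y\subset\R^d\times\R$. Let $\HH$ be the RKHS of a kernel $k$, and write $K_x=k(x,\cdot)$ and $K_i=K_{X_i}$. The loss $\ell:\R\times\mathcal Y\to\R_+$ is convex in its first argument, to which all derivatives refer. The ERM $\hn$ minimizes
\[
\mathcal R_n(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i)+\frac\lambda2\|h\|_\HH^2 .
\]
Except in Corollary~\ref{cor:clt} and Sections~\ref{sec:erm} and~\ref{sec:lower}, the data are fixed and arbitrary, and expectations refer to the subsampling.

We work in the complexification $\HH_\CC=\HH+\mathrm i\HH$, whose inner product is linear in its first argument. Thus $h(x)=\langle h,K_x\rangle$ and $(K_i\otimes K_i)h=h(X_i)K_i$. Put
\[
T=\frac1n\sum_{i=1}^nK_i\otimes K_i,\qquad A=T+\lambda\,\id,\qquad
\|h\|_\lambda^2=\langle Ah,h\rangle=\frac1n\sum_{i=1}^n|h(X_i)|^2+\lambda\|h\|_\HH^2,
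\]
and let $\|g\|_*=\|A^{-1/2}g\|_\HH$ be the dual norm. The number of degrees of freedom, in the maximal sense of \citet{bach}, is
\[
D=\max\{1,\|K_1\|_*^2,\dots,\|K_n\|_*^2\}.
\]
It satisfies $K_i\otimes K_i\preceq DA$, that is, $|h(X_i)|\le\sqrt D\|h\|_\lambda$.

\subsection{Assumptions}

\begin{assumption}\label{as:kernel}
One has $k(x,x)\le1$ for all $x$, and $1/n\le\lambda\le1$.
\end{assumption}

The bound on the kernel is a normalization. It gives $T\preceq\id$ and $D\le1/\lambda$.

\begin{assumption}\label{as:loss}
There are $B,G\ge1$ and $\tau>0$ such that, for all $y\in\mathcal Y$, the function $\ell'(\cdot,y)$ extends holomorphically from $[-B,B]$ to a neighborhood of the rectangle $\{|\re z|\le B,\ |\im z|\le\tau\}$. On this rectangle, $|\ell'|$, $|\ell''|$ and $|\ell'''|$ are at most $G$.
\end{assumption}

\begin{assumption}\label{as:fit}
The fitted values satisfy $\max_i|\hn(X_i)|\le B-1$.
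\end{assumption}

Since $\mathcal R_n(\hn)\le\mathcal R_n(0)$, Assumption~\ref{as:fit} holds with $B=1+(2\sup_y\ell(0,y)/\lambda)^{1/2}$ whenever this number is finite. It is then a restriction only if $\lambda$ tends to zero.

Let $m\ge0$ be the infimum of $\ell''$ on $[-B,B]\times\mathcal Y$, and fix $\mu\in(0,1/2]$ with $\mu\le m+\lambda/2$. Since $T\preceq\id$,
\begin{equation}\label{eq:mu}
mT+\lambda\,\id\succeq\mu A .
\end{equation}
If $m>0$, then $\mu$ can be chosen independently of $\lambda$. Unless stated otherwise, $c$, $C$, $C_0$ and $C_1$ are positive constants that depend only on $(G,\tau,\mu)$, and the values of $c$ and $C$ may change from line to line.

\begin{example}[Logistic regression]
For $y=\pm1$, one has $\ell'(z,y)=-y/(1+e^{yz})$. Assumption~\ref{as:loss} holds for every $B$, with $\tau=\pi/2$, $G=2$ and $m=e^B/(1+e^B)^2$.
\end{example}

\begin{example}[Regression]
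If $\mathcal Y$ is bounded, Assumption~\ref{as:loss} holds for every $B$, with $m>0$, for the squared, log-cosh and pseudo-Huber losses. It also holds, possibly with $m=0$, for the $L^p$ losses with $p$ even.
\end{example}

\subsection{Accuracy of the ERM}\label{sec:erm}

Let $H=\nabla^2\mathcal R_n(\hn)$ and $g_i=\ell'(\hn(X_i),Y_i)K_i$. The sandwich estimate of the squared statistical error of $\hn$, without centering, is
\begin{equation}\label{eq:V0}
V_0=\frac1{n^2}\sum_{i=1}^n\|H^{-1}g_i\|_\lambda^2\le\frac{G^2D}{\mu^2n}.
\end{equation}
The inequality follows from $H\succeq\mu A$. We measure the error due to subsampling against $V_0$.

Suppose now that the observations are independent copies of $(X,Y)$ and that $\lambda$ is fixed. Let $h_0$ minimize $\mathcal R(h)=\E\ell(h(X),Y)+\frac\lambda2\|h\|_\HH^2$. Assume that $k$ is continuous and bounded, that $\ell(0,\cdot)$ is bounded, and that Assumption~\ref{as:loss} holds for every $B$. Then Theorem~2.1 of \citet{vs}, which revisits a result of \citet{hable}, gives
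\begin{equation}\label{eq:clt}
\sqrt n\,\nabla^2\mathcal R(h_0)(\hn-h_0)\xrightarrow{\ \mathrm d\ }\mathcal G(0,\Sigma).
\end{equation}
The limit is the centered Gaussian law on $\HH$ whose covariance $\Sigma$ is that of $\ell'(h_0(X),Y)K_X$.

\section{Bias reduction}\label{sec:bias}

If the ERM were an entire function of the weights of the observations, independent bounded weights with $\E w^r=1$ for all $r$ would leave its mean unchanged. A real weight with $\E w=\E w^2=1$ is constant, so that it cannot subsample anything. A complex weight can.

\paragraph{Complex weights}
Fix an inclusion probability $p\in(0,1)$ and a parameter $\eps\in(0,1]$. Let $\gamma\sim\mathrm{Ber}(p)$. Independently, draw $\zeta$ on the unit circle, with density
\begin{equation}\label{eq:density}
\frac{1-p}{2-p}\,\frac{|1+\zeta|^2}{|\zeta-t|^2},\qquad t=\frac p{2-p},
\end{equation}
with respect to the uniform probability. The weight is
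\begin{equation}\label{eq:weight}
w=\gamma\,\varphi(\zeta),\qquad \varphi(\zeta)=\frac{(2/p-\eps)\,\zeta}{1+(1-\eps)\zeta}.
\end{equation}
For $p=1$, we set $w=\gamma=1$. Write $u_-=\max(-u,0)$.

\begin{proposition}[Mean value property]\label{prop:weights}
Formula~\eqref{eq:density} defines a probability density, and $|w|\le2/(p\eps)$. Every Hilbert-valued function $f$ that is holomorphic near the disc $\{|z|\le2/(p\eps)\}$ satisfies
\[
\E f(w)=f(1).
\]
Moreover, $\E|w|^2\le4/p$, $\E|w|\le2$, $\E(\re w)_-\le\sqrt\eps$, and
\[
\E\Big(\re w-\frac\gamma p\Big)^2\le\eps\,\frac{1-p}p,\qquad
\frac12\E|w-1|^2=\Var(\re w)\le(1+\eps)\frac{1-p}p .
\]
\end{proposition}

For small $\eps$, the real part of $w$ is thus close to the Horvitz--Thompson weight $\gamma/p$. The imaginary part is a noise whose effect on the mean cancels that of the subsampling.

\paragraph{Subsampled estimator}
Set
\[
\eta=\min\Big(\tau,\frac\mu{12G}\Big),\qquad \eps_0=\Big(\frac\mu{12G}\Big)^2,\qquad Q=\{|\re z|\le B,\ |\im z|\le\eta\}.
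\]
For $w\in\CC^n$, let $\mathcal C_w$ be the closed convex set of all $h\in\HH_\CC$ such that $h(X_i)\in Q$ whenever $w_i\ne0$. On this set, the gradient of the weighted risk becomes
\[
F_w(h)=\frac1n\sum_{i:\,w_i\ne0}w_i\,\ell'(h(X_i),Y_i)K_i+\lambda h .
\]
We look for a zero of $F_w$. Define
\[
\chi(z)=m\re z-G(\re z)_--G\eta|z|,\qquad
\Gamma_w=\frac1n\sum_{i=1}^n\chi(w_i)K_i\otimes K_i+\lambda\,\id .
\]
For $z\in Q$, one has $|\ell''(z,y)-\ell''(\re z,y)|\le G\eta$, hence $\re(w_i\ell''(z,y))\ge\chi(w_i)$. For $h,h'\in\mathcal C_w$, let $c_i$ be the average of $\ell''(\cdot,Y_i)$ on the segment from $h'(X_i)$ to $h(X_i)$. The secant operator $J=n^{-1}\sum_iw_ic_iK_i\otimes K_i+\lambda\,\id$ then satisfies
\begin{equation}\label{eq:secant}
F_w(h)-F_w(h')=J(h-h'),\qquad \re\langle Jf,f\rangle\ge\langle\Gamma_wf,f\rangle\quad\text{for all }f\in\HH_\CC .
\end{equation}

If $\Gamma_w\succeq(\mu\lambda/4)\id$, the map $F_w$ is Lipschitz and strongly monotone. Let $\Pi$ be the projection onto $\mathcal C_w$. For a small step $\beta>0$, the map $h\mapsto\Pi(h-\beta F_w(h))$ is a contraction, and we define $h_w^*$ as its fixed point. Equivalently, $h_w^*$ is the unique element of $\mathcal C_w$ such that
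\begin{equation}\label{eq:vi}
\re\langle F_w(h_w^*),h-h_w^*\rangle\ge0\qquad\text{for all }h\in\mathcal C_w .
\end{equation}
In particular, $h_w^*$ is the zero of $F_w$ when there is one. If the condition on $\Gamma_w$ fails, we set $h_w^*=0$.

Both the test on $\Gamma_w$ and the iteration started at $0$ take place in the span of the selected $K_i$. They use only the Gram matrix of the subsample, and they require no pilot estimator.

From now on, $w_1,\dots,w_n$ are independent weights of the form~\eqref{eq:weight}, with probabilities $p_1,\dots,p_n$ and a common $\eps$. Put
\[
L_w=-\frac1n\sum_{i=1}^n(w_i-1)H^{-1}g_i,\qquad
V=\frac1{n^2}\sum_{i=1}^n\frac{1-p_i}{p_i}\|H^{-1}g_i\|_\lambda^2 .
\]
The number $V$ is the variance that the linear term $L_w$ would have with Horvitz--Thompson weights.

\begin{theorem}[Exponentially small bias]\label{thm:bias}
Under Assumptions~\ref{as:kernel}--\ref{as:fit}, there are constants $C_0$, $C$ and $c$ for which the following holds. Let $\eps\in(0,\eps_0]$ and $s>0$ satisfy
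\begin{equation}\label{eq:size}
\min_ip_i\ge\frac sn,\qquad C_0D\log n\le\eps s\le\frac n{\log n},
\end{equation}
and put $\delta=(D\log n/(\eps s))^{1/2}$. Then
\begin{gather}
\|\E h_w^*-\hn\|_\lambda\le e^{-c\eps s/D}\le n^{-2},\label{eq:bias}\\
\big(\E\|h_w^*-\hn-L_w\|_\lambda^2\big)^{1/2}\le C\delta\sqrt V+n^{-2}.\label{eq:linear}
\end{gather}
\end{theorem}

The real predictor is $\re h_w^*$. Its first-order variance exceeds that of the Horvitz--Thompson estimator by a factor of at most $1+\eps$, and its bias is exponentially small.

\begin{remark}
Apart from their lower bound, the probabilities $p_i$ are arbitrary and may depend on the data. The $\alpha$-smoothed optimal probabilities of \citet{vs}, with target size $s_n$, satisfy $p_i\ge\alpha s_n/n$. The theorem applies to them conditionally on the pilot.
\end{remark}

\begin{remark}
Condition~\eqref{eq:size} is linear in $D$. The norm $\|h_w^*-\hn\|_\lambda$ can be of order $\sqrt{D/s}$, so keeping the predictions in $Q$ by means of $|h(X_i)|\le\sqrt D\|h\|_\lambda$ would require $s$ of order $D^2$. The proof avoids this loss by showing that each prediction is a martingale with quadratic variation $O(D/(\eps s))$.
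\end{remark}

\section{Aggregated subsampling estimator}\label{sec:aggregated}

Given weight vectors $w^1,\dots,w^M$, we consider
\[
\bar h=\frac1M\sum_{b=1}^M\re h^*_{w^b}.
\]
The $M$ problems can be solved separately. We first let the subsamples be independent.

\begin{theorem}[Independent subsamples]\label{thm:indep}
Under the conditions of Theorem~\ref{thm:bias}, if $w^1,\dots,w^M$ are independent copies of $w$, then
\[
\big(\E\|\bar h-\hn\|_\lambda^2\big)^{1/2}\le\frac{(1+\eps+C\delta)\sqrt V+n^{-2}}{\sqrt M}+e^{-c\eps s/D}.
\]
\end{theorem}

Since $V\le(n/s)V_0$, the leading term is negligible compared with $\sqrt{V_0}$ as soon as $Ms/n\to\infty$. For a smaller $M$, any reduction of $V$ obtained from nonuniform probabilities is retained.

It is also enough to use each observation once, as in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
Input: a number of blocks $M\ge2$ and a parameter $\eps\in(0,\eps_0]$.
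\begin{enumerate}
\item Assign the observations independently and uniformly to $M$ blocks.
\item Draw independent $\zeta_1,\dots,\zeta_n$ from~\eqref{eq:density} with $p=1/M$. Set $w_i^b=\varphi(\zeta_i)$ if observation $i$ is in block $b$, and $w_i^b=0$ otherwise.
\item Compute $h^*_{w^b}$ in each block.
\item Return $\bar h=M^{-1}\sum_b\re h^*_{w^b}$.
\end{enumerate}
\caption{One-pass estimator with complex weights}\label{alg}
\end{algorithm}

\begin{theorem}[Disjoint subsamples]\label{thm:blocks}
Under Assumptions~\ref{as:kernel}--\ref{as:fit}, suppose that $s=n/M$ and $\eps\in(0,\eps_0]$ satisfy~\eqref{eq:size}. Then the output of Algorithm~\ref{alg} satisfies
\[
\big(\E\|\bar h-\hn\|_\lambda^2\big)^{1/2}\le(\sqrt\eps+C\delta)\sqrt{V_0}+2n^{-2}.
\]
The algorithm uses at most $n(s+1)$ Gram entries in expectation.
\end{theorem}

If $s/(D\log n)\to\infty$, however slowly, the choice $\eps=(D\log n/s)^{1/2}$ makes the factor $\sqrt\eps+C\delta$ tend to zero. For a fixed $\lambda$, the number $D$ is bounded, and we obtain the following result.

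\begin{corollary}[Efficiency with logarithmic subsamples]\label{cor:clt}
Consider the setting of~\eqref{eq:clt}, with $k(x,x)\le1$ and a fixed $\lambda\in(0,1]$. Let $\bar h$ be obtained in one of the following ways:
\begin{enumerate}
\item from $M_n$ independent uniform subsamples of expected size $s_n=C'\log n$, with $\eps=\eps_0$ and $M_ns_n/n\to\infty$, where $C'$ is a large enough constant depending only on $\ell$ and $\lambda$;
\item from Algorithm~\ref{alg} with $s_n/\log n\to\infty$, $s_n\le n/\log n$ and $\eps=(\log n/s_n)^{1/2}$.
\end{enumerate}
Then $n\E\|\bar h-\hn\|_\HH^2\to0$, and
\[
\sqrt n\,\nabla^2\mathcal R(h_0)(\bar h-h_0)\xrightarrow{\ \mathrm d\ }\mathcal G(0,\Sigma).
\]
\end{corollary}

The covariance is exactly that of the ERM. Neither a correct model nor a rate of decay for the eigenvalues of the kernel is assumed.

\begin{example}[Vanishing regularization]
Take the logistic loss and $\lambda=n^{-1/2}$, and suppose that Assumption~\ref{as:fit} holds with a fixed $B$. The constants do not depend on $\lambda$, and $D\le\sqrt n$. Blocks of barely more than $\sqrt n\log n$ points therefore give $\E\|\bar h-\hn\|_\lambda^2=o(n^{-1/2})$, for every kernel bounded by $1$. The blocks can be smaller when $D$ is smaller.
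\end{example}

\section{Minimal subsample size}\label{sec:lower}

We now ask whether other weights, or entirely different statistics, could work with smaller subsamples. Take $k(x,x')=\max(1-|x-x'|,0)$ on $\R$, the loss $\ell(u,y)=(u-y)^2/2$, and $\lambda\in(0,1/2]$. Let $N=\lfloor1/(2\lambda)\rfloor$. The class $\mathcal P_\lambda$ consists of the distributions with masses $q_j\in[\lambda/2,\lambda]$ at the points $z_j=(j,1)$, for $1\le j\le N$, and with the remaining mass $q_0\ge1/2$ at $z_0=(0,0)$.

The functions $k(j,\cdot)$ are orthonormal, so that $h_0(j)=q_j/(q_j+\lambda)$ for $1\le j\le N$. The ERM is given by the same formula with empirical frequencies, which implies
\[
\E(\hn(j)-h_0(j))^2\le\frac1{n\lambda}.
\]

An \emph{averaging procedure of size $s$} draws $M$ subsamples from $n$ independent observations and applies the same statistic to each of them. It returns the average $\bar h$ of the results. The statistic is arbitrary: it may depend on $n$ and $\lambda$, and may use random numbers that are independent across subsamples. Two designs are allowed.
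\begin{itemize}
\item The subsamples are conditionally independent Poisson subsamples. Observation $Z_i=(X_i,Y_i)$ is included with probability $\pi(Z_i)$, where $\pi$ is a fixed function such that $n\E\pi(Z)\le s$ throughout $\mathcal P_\lambda$.
\item The subsamples are the blocks of step~1 of Algorithm~\ref{alg}, and $s=n/M$.
\end{itemize}

\begin{theorem}[Lower bound]\label{thm:lower}
For all $a,a'>0$, there are $c>0$ and $n_0$, depending only on $(a,a')$, with the following property. Let $n\ge n_0$, and consider an averaging procedure of size $s\le n/2$ with $M\le n^{a'}$. If
\[
\max_{1\le j\le N}\E(\bar h(j)-h_0(j))^2\le n^{-a}
\]
for every distribution in $\mathcal P_\lambda$, then $s\ge c\lambda^{-1}\log n$.
\end{theorem}

In this model, Assumptions~\ref{as:loss} and~\ref{as:fit} hold with absolute constants, $m=1$ and $D\le1/\lambda$. Suppose that $\lambda\ge n^{-1+a}$ for some $a>0$. Theorem~\ref{thm:indep}, with $M=n$, $\eps=\eps_0$ and $s=C\lambda^{-1}\log n$, gives a pointwise mean squared error $O(1/(n\lambda))$. Hence the smallest size that matches the error bound of the ERM is of exact order $\lambda^{-1}\log n$, including the logarithm.

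\begin{remark}
For comparison, the uniform Horvitz--Thompson estimator equals $\hat q/(\hat q+\lambda)$ at $j$, where $s\hat q\sim\mathrm{Bin}(n,sq_j/n)$. Its bias is
\[
-\E\frac{\lambda(\hat q-q_j)^2}{(q_j+\lambda)^2(\hat q+\lambda)},
\]
which is of order $1/(s\lambda)$ when $s\lambda$ is large. It is negligible compared with $(n\lambda)^{-1/2}$ only if $s\gg\sqrt{n/\lambda}$.
\end{remark}

For a fixed $\lambda$, the logarithm remains necessary even if all subsets of a given size are used. The same argument explains the role of Assumption~\ref{as:loss}.

\begin{proposition}[Necessity of analyticity]\label{prop:analytic}
Keep the same kernel and fix $\lambda\in(0,1]$. Let $\ell(\cdot,y)$ be convex and of class $C^2$, with $\ell'(0,y)\ne0$. Let $P_q$ have mass $q$ at $(1,y)$ and mass $1-q$ at $(0,y)$, and let $u(q)$ be the corresponding value of $h_0(1)$. Suppose that $\bar h_n$ is a sum of functions of at most $s_n$ observations each. Suppose also that, for some $a>0$ and all large $n$,
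\[
\sup_{q\in[0,1]}\E_q(\bar h_n(1)-u(q))^2\le n^{-a}.
\]
\begin{enumerate}
\item For the squared loss with $y=1$, one has $\liminf_ns_n/\log n>0$.
\item If $s_n=O(\log n)$, then $\ell'(\cdot,y)$ is real analytic on the open interval between $0$ and $u(1)$.
\end{enumerate}
\end{proposition}

\section{Conclusion and discussion}

Complex weights make the solution of a subsampled learning problem unbiased, up to an exponentially small term. As a result, the ERM can be reproduced by averaging separate fits on $O(D\log n)$ points each, and this order cannot be improved in the worst case.

Some limitations remain. The constants have not been optimized, and we report no numerical study. The averaged predictor may have $n$ nonzero coefficients, as the ERM does, so that the savings concern training. When $\lambda$ vanishes, our constants depend on a bound on the fitted values, and removing this dependence for nearly separable classification is open. Finally, the lower bounds do not cover multistage procedures, in which the subsamples exchange information.

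\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:weights}}

The case $p=1$ is immediate. For $p<1$, one has $(1-t)/(1+t)=1-p$. On the unit circle, $(1+t)^2-|\zeta-t|^2=t|1+\zeta|^2$. Hence $p$ times the function~\eqref{eq:density} equals
\[
P_t(\zeta)-(1-p),\qquad\text{where } P_t(\zeta)=\frac{1-t^2}{|\zeta-t|^2}
\]
is the Poisson kernel. Its integral is $p$, which proves the first claim.

The function $\varphi$ is holomorphic near the closed unit disc and bounded on this disc by $2/(p\eps)$. It satisfies $\varphi(0)=0$ and $\varphi(t)=1$. The Poisson formula at $t$ and at $0$ gives
\[
\E f(w)=(1-p)f(0)+f(\varphi(t))-(1-p)f(\varphi(0))=f(1).
\]
In particular, $\E w=\E w^2=1$, and $\E[w\mid\gamma]=\gamma/p$.

Put $a=1-\eps$ and $b=2/p-\eps$. On $\{\gamma=1\}$, one has $\zeta=w/(b-aw)$, so that $|w|=|b-aw|$. Squaring and taking expectations yields $(1-a^2)\E|w|^2=pb^2-2ab$, that is,
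\[
\E|w|^2=\frac{(2-p\eps)(2-p)}{p(2-\eps)}\le\frac4p .
\]
Since $\E w^2=1$, one has $\E(\re w)^2=(\E|w|^2+1)/2$. Consequently,
\[
\E\Big(\re w-\frac\gamma p\Big)^2=\E(\re w)^2-\frac1p=\frac{(2-p)(1-p)\eps}{2p(2-\eps)}\le\eps\,\frac{1-p}p .
\]
Adding $\Var(\gamma/p)=(1-p)/p$ gives the bound on $\Var(\re w)$. The identity $\E|w-1|^2=2\Var(\re w)$ follows from $\E(w-1)^2=0$.

Finally, $|w|$ and $|\re w-\gamma/p|$ vanish outside an event of probability $p$, and the latter dominates $(\re w)_-$. The Cauchy--Schwarz inequality gives $\E|w|\le2$ and $\E(\re w)_-\le\sqrt\eps$. \qed

\subsection{Intermediate results}

We use three published inequalities.
\begin{itemize}
\item \citep{freedman} Let $(S_l)$ be a real martingale started at $0$. Suppose that its increments are bounded by $b$ and that its conditional variances sum to at most $v$. Then $\PP(\max_l|S_l|\ge x)\le2\exp(-x^2/(2v+2bx))$.
\item \citep[Theorem~1.4]{tropp12} Let the $S_i$ be independent centered symmetric matrices of size at most $n$, with $\|S_i\|\le b$ and $\|\sum_i\E S_i^2\|\le v$. Then $\PP(\|\sum_iS_i\|\ge x)\le2n\exp(-x^2/(2v+2bx/3))$.
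\item \citep[consequence of Theorem~2.2]{tropp11} Consider a finite family of positive semidefinite matrices of size at most $n$ and norm at most $b$, whose average has norm at most $1$. The sum $S$ of $r$ of them, drawn uniformly without replacement, satisfies $\PP(\|S\|\ge x)\le n(er/x)^{x/b}$ for $x\ge r$.
\end{itemize}

In this subsection and the next, the conditions of Theorem~\ref{thm:bias} hold. Write $\sigma=\eps s$, $R=2n/\sigma\ge2$ and $\mathcal X_n=\{X_1,\dots,X_n\}$. By Proposition~\ref{prop:weights}, $|w_i|\le R$, and both $\E|w_i|^2$ and $\E|w_i-1|^2$ are at most $4n/\sigma$. Increasing $C_0$ makes $D/\sigma$ as small, and $n$ as large, as needed.

The operators $P_i=A^{-1/2}(K_i\otimes K_i)A^{-1/2}$ act on the span of $K_1,\dots,K_n$. They satisfy $P_i^2\preceq DP_i$ and $n^{-1}\sum_iP_i\preceq\id$. Let $\xi_1,\dots,\xi_n$ be independent real variables whose absolute values and variances are at most $Cn/\sigma$. The second inequality above gives
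\begin{equation}\label{eq:bernstein}
\PP\Big(\Big\|\frac1n\sum_i(\xi_i-\E\xi_i)P_i\Big\|>\theta\Big)\le2ne^{-c\theta^2\sigma/D},\qquad0<\theta\le1 .
\end{equation}

We also record a consequence of~\eqref{eq:secant}. If $\Gamma_v\succeq bA$ for some $b>0$, every secant operator $J$ of $F_v$ satisfies
\begin{equation}\label{eq:inverse}
b\|f\|_\lambda\le\min(\|Jf\|_*,\|J^*f\|_*)\qquad\text{for all }f\in\HH_\CC ,
\end{equation}
and is therefore invertible.

Call $v\in\CC^n$ \emph{regular} if
\[
\Gamma_v\succeq\frac\mu2A\qquad\text{and}\qquad\frac1n\sum_i|v_i|K_i\otimes K_i\preceq3A .
\]
Call a pair $(v,h)$ \emph{admissible} if $v$ is regular, $\max_{x\in\mathcal X_n}|h(x)-\hn(x)|\le\eta/2$ and $F_v(h)=0$. Let $v^{j,z}$ denote $v$ with its $j$-th coordinate replaced by $z$.

\begin{lemma}[Changing one weight]\label{lem:step}
Let $(v,h)$ be admissible, with $v_j=1$. There is a holomorphic map $\Delta_j:\{|z|<2R\}\to\HH_\CC$ such that $\Delta_j(1)=0$ and
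\[
F_{v^{j,z}}(h+\Delta_j(z))=0,\qquad\|\Delta_j(z)\|_\lambda\le\frac{C\sqrt D}\sigma,\qquad\max_{x\in\mathcal X_n}|\Delta_j(z)(x)|\le\frac{CD}\sigma\le\frac\eta4 .
\]
\end{lemma}

\begin{proof}
Since $|\chi(z)|\le3G|z|$, one has $|\chi(z)-\chi(1)|\le9GR$. Hence
\[
\Gamma_{v^{j,z}}\succeq\Big(\frac\mu2-\frac{18GD}\sigma\Big)A\succeq\frac\mu4A,\qquad
\frac1n\sum_i|v_i^{j,z}|K_i\otimes K_i\preceq\Big(3+\frac{4D}\sigma\Big)A\preceq4A .
\]
Let $\mathcal B$ be the closed ball of radius $\rho=\eta/(4\sqrt D)$ around $0$ for the norm $\|\cdot\|_\lambda$. For $f\in\mathcal B$, each value $(h+f)(X_i)$ is within $3\eta/4$ of $\hn(X_i)$. By Assumption~\ref{as:fit}, it lies in the interior of $Q$.

By~\eqref{eq:secant}, the map $\Phi_z(f)=A^{-1}F_{v^{j,z}}(h+f)$ is $(\mu/4)$-strongly monotone and $5G$-Lipschitz on $\mathcal B$, for the inner product associated with $\|\cdot\|_\lambda$. Since $F_v(h)=0$,
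\[
\|\Phi_z(0)\|_\lambda\le\frac{|z-1|\,G\sqrt D}n\le\frac{6G\sqrt D}\sigma\le\frac{\mu\rho}8 .
\]
With $\beta=\mu/(100G^2)$, the map $f\mapsto f-\beta\Phi_z(f)$ is a contraction with factor at most $1-\beta\mu/8$. The last display shows that it sends $\mathcal B$ into itself.

Its iterates started at $0$ are holomorphic in $z$ and converge uniformly. Their limit $\Delta_j(z)$ is thus holomorphic, is a zero of $\Phi_z$, and vanishes at $z=1$. Strong monotonicity gives $\|\Delta_j(z)\|_\lambda\le(4/\mu)\|\Phi_z(0)\|_\lambda$, from which both bounds follow.
\end{proof}

The next lemma is responsible for the linear dependence on $D$.

\begin{lemma}[Variance of the predictions]\label{lem:variance}
Let $(v,h)$ be a fixed admissible pair. Let $I$ be a set of indices such that $v_j=1$ for $j\in I$ and $\sum_{j\in I}K_j\otimes K_j\preceq\kappa A$. Then
\[
W:=\max_{x\in\mathcal X_n}\sum_{j\in I}\E|\Delta_j(w_j)(x)|^2\le\frac{C\kappa D}{\sigma n}.
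\]
\end{lemma}

\begin{proof}
Let $J$ be the derivative of $F_v$ at $h$. Fix $x\in\mathcal X_n$ and put $u=(J^*)^{-1}K_x$. This vector does not depend on $j$ or $z$, and $\|u\|_\lambda\le2\sqrt D/\mu$ by~\eqref{eq:inverse}. For $\Delta=\Delta_j(z)$, Taylor's formula gives
\[
0=J\Delta+\frac1n\sum_iv_ir_iK_i+\frac{z-1}n\,\ell'((h+\Delta)(X_j),Y_j)K_j,\qquad|r_i|\le\frac G2|\Delta(X_i)|^2 .
\]
Since $\Delta(x)=\langle J\Delta,u\rangle$, it follows that
\[
|\Delta(x)|\le\frac{G|z-1|}n|u(X_j)|+\frac G{2n}\sum_i|v_i|\,|\Delta(X_i)|^2|u(X_i)| .
\]
Regularity and Lemma~\ref{lem:step} give $n^{-1}\sum_i|v_i||\Delta(X_i)|^2\le3\|\Delta\|_\lambda^2\le CD/\sigma^2$. By the Cauchy--Schwarz inequality,
\[
|\Delta(x)|^2\le\frac{C|z-1|^2}{n^2}|u(X_j)|^2+\frac{CD}{\sigma^2}\cdot\frac1n\sum_i|v_i|\,|\Delta(X_i)|^2|u(X_i)|^2 .
\]
Take $z=w_j$, take expectations and sum over $j\in I$. This yields
\[
\sum_{j\in I}\E|\Delta_j(w_j)(x)|^2\le\frac{C\kappa}{\sigma n}\|u\|_\lambda^2+\frac{CD}{\sigma^2}\,W\cdot3\|u\|_\lambda^2 .
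\]
Maximizing over $x$ gives $W\le C\kappa D/(\sigma n)+C(D/\sigma)^2W$. The number $W$ is finite, and the last term is at most $W/2$ when $C_0$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}

\paragraph{Construction of a martingale}
Let $i_1,\dots,i_n$ be a uniformly random ordering of the indices, independent of $w$. For $0\le l\le n$, put $I_l=\{i_{l+1},\dots,i_n\}$. Let $v^{(l)}$ have coordinates $1$ on $I_l$ and $w_i$ elsewhere. Let $\mathcal F_l$ be generated by the first $l$ indices and their weights.

We define $f_0=\hn,f_1,\dots,f_n$ recursively. Step $l$ is called \emph{good} if $(v^{(l)},f_l)$ is admissible and
\begin{equation}\label{eq:remaining}
\sum_{j\in I_l}K_j\otimes K_j\preceq6(n-l+\sigma)A .
\end{equation}
If steps $0,\dots,l$ are all good, we apply Lemma~\ref{lem:step} to $(v^{(l)},f_l)$ and set
\[
f_{l+1}=f_l+\Delta_{i_{l+1}}(w_{i_{l+1}}).
\]
Otherwise, we set $f_{l+1}=f_l$.

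Given $\mathcal F_l$, the index $i_{l+1}$ is uniform on $I_l$, and the weights indexed by $I_l$ have their original laws. Proposition~\ref{prop:weights} gives $\E\Delta_j(w_j)=\Delta_j(1)=0$. Hence $(f_l)$ is a martingale, and
\begin{equation}\label{eq:mean}
\E f_n=\hn .
\end{equation}

\paragraph{Probability of a bad step}
Fix $x\in\mathcal X_n$. The increments of $f_l(x)$ are bounded by $CD/\sigma$. By Lemma~\ref{lem:variance} and~\eqref{eq:remaining}, their conditional variances sum to at most
\[
\sum_{r=1}^n\frac1r\cdot\frac{C(r+\sigma)D}{\sigma n}\le\frac{CD}\sigma\Big(1+\frac{\sigma(1+\log n)}n\Big)\le\frac{3CD}\sigma .
\]
Freedman's inequality, applied to the real and imaginary parts, gives
\begin{equation}\label{eq:sup}
\PP\Big(\max_{l}\max_{x\in\mathcal X_n}|f_l(x)-\hn(x)|>\theta\Big)\le4ne^{-c\theta^2\sigma/D},\qquad0<\theta\le1 .
\end{equation}

Next, condition on the ordering. Proposition~\ref{prop:weights}, together with the choices of $\eta$ and $\eps_0$, shows that
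\[
\E\chi(v_i^{(l)})\ge m-G\sqrt\eps-2G\eta\ge m-\frac\mu4,\qquad\E|v_i^{(l)}|\le2 .
\]
By~\eqref{eq:mu}, $\E\Gamma_{v^{(l)}}\succeq(3\mu/4)A$. Apply~\eqref{eq:bernstein} to $\xi_i=\chi(v_i^{(l)})$ with $\theta=\mu/4$, and to $\xi_i=|v_i^{(l)}|$ with $\theta=1$. It follows that $v^{(l)}$ is regular, except with probability at most $4ne^{-c\sigma/D}$.

Finally, $I_l$ is a uniform subset of size $n-l$. The inequality for sampling without replacement, applied to the $P_i$, shows that~\eqref{eq:remaining} fails with probability at most $n2^{-6\sigma/D}$.

One has $F_{v^{(0)}}(f_0)=0$, and $F_{v^{(l)}}(f_l)=0$ whenever all earlier steps are good. Let $\mathcal E$ be the event that all steps are good. A union bound over $l$, together with~\eqref{eq:sup} for $\theta=\eta/2$, gives
\begin{equation}\label{eq:good}
\PP(\mathcal E^c)\le Cn^2e^{-c\sigma/D}.
\end{equation}
On $\mathcal E$, the vector $w=v^{(n)}$ is regular and $f_n\in\mathcal C_w$ is a zero of $F_w$. Therefore $h_w^*=f_n$ on $\mathcal E$.

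\paragraph{Bias}
If $h_w^*\ne0$, taking $h=0$ in~\eqref{eq:vi} and using strong monotonicity gives
\[
\|h_w^*\|_\HH\le\frac{4\|F_w(0)\|_\HH}{\mu\lambda}\le\frac{4GR}{\mu\lambda}.
\]
Moreover, $\|\hn\|_\HH\le G/\lambda$, $\|f_n-\hn\|_\lambda\le Cn\sqrt D/\sigma$ and $\|L_w\|_\lambda\le CR\sqrt D$. Since $\lambda\ge1/n$ and $\|\cdot\|_\lambda\le\sqrt2\|\cdot\|_\HH$, each of $h_w^*$, $\hn$, $f_n$ and $L_w$ has $\|\cdot\|_\lambda$-norm at most $Cn^2$. By~\eqref{eq:mean} and~\eqref{eq:good},
\[
\|\E h_w^*-\hn\|_\lambda=\|\E[(h_w^*-f_n)\mathbf 1_{\mathcal E^c}]\|_\lambda\le Cn^4e^{-c\sigma/D}.
\]
As $\sigma/D\ge C_0\log n$, this proves~\eqref{eq:bias} after halving $c$ and increasing $C_0$.

\paragraph{Linearization}
Put $\theta=C_1\delta$ and $\ell_i''=\ell''(\hn(X_i),Y_i)$. Let $\mathcal E'$ be the part of $\mathcal E$ on which $\max_{x\in\mathcal X_n}|f_n(x)-\hn(x)|\le\theta$ and
\[
\Big\|\frac1n\sum_i(w_i-1)\ell_i''P_i\Big\|\le2\theta .
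\]
We use~\eqref{eq:sup} and~\eqref{eq:good}, as well as~\eqref{eq:bernstein} for the real and imaginary parts of $w_i\ell_i''$. Choosing first $C_1$ and then $C_0\ge C_1^2$ large enough, we obtain $\theta\le1$ and $\PP(\mathcal E'^c)\le n^{-10}$.

On $\mathcal E'$, let $J$ be the secant operator of $F_w$ between $\hn$ and $h_w^*$. Then
\[
J(h_w^*-\hn)=-F_w(\hn)=HL_w,\qquad\text{so that}\qquad J(h_w^*-\hn-L_w)=(H-J)L_w .
\]
Furthermore,
\[
J-H=\frac1n\sum_i(w_i-1)\ell_i''K_i\otimes K_i+\frac1n\sum_iw_i(c_i-\ell_i'')K_i\otimes K_i,\qquad|c_i-\ell_i''|\le G\theta .
\]
Regularity gives $\|(J-H)f\|_*\le(2+3G)\theta\|f\|_\lambda$ for all $f$. By~\eqref{eq:inverse},
\[
\|h_w^*-\hn-L_w\|_\lambda\le C\delta\|L_w\|_\lambda\qquad\text{on }\mathcal E' .
\]
Proposition~\ref{prop:weights} and independence give $\E\|L_w\|_\lambda^2\le4V$. The complement of $\mathcal E'$ contributes at most $Cn^4n^{-10}\le n^{-4}$ to the second moment. This proves~\eqref{eq:linear}. \qed

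\subsection{Proofs of Theorems~\ref{thm:indep} and~\ref{thm:blocks} and of Corollary~\ref{cor:clt}}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Proposition~\ref{prop:weights} gives $\E\|\re L_w\|_\lambda^2\le(1+\eps)V$. Taking real parts does not increase the norm, so~\eqref{eq:linear} implies
\[
\big(\E\|\re h_w^*-\hn\|_\lambda^2\big)^{1/2}\le(1+\eps+C\delta)\sqrt V+n^{-2}.
\]
Averaging divides the variance by $M$, and the bias is bounded by~\eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Each $w^b$ has the law considered in Theorem~\ref{thm:bias}, with $p=1/M$ and $V=(M-1)V_0$. Put $\rho_b=\re(h^*_{w^b}-\hn-L_{w^b})$. Then
\[
\bar h-\hn=-\frac1n\sum_i\big(p\re\varphi(\zeta_i)-1\big)H^{-1}g_i+\frac1M\sum_b\rho_b .
\]
By Proposition~\ref{prop:weights}, the independent variables $p\re\varphi(\zeta_i)-1$ are centered and have variance at most $\eps$. The first term therefore has second moment at most $\eps V_0$. Also, $\|\E\rho_b\|_\lambda\le n^{-2}$ by~\eqref{eq:bias}.

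It remains to bound the correlations between blocks. Let $b\ne b'$, and let $f(w_i^b)$ and $g(w_i^{b'})$ be centered, real and square integrable. At least one of the two weights is zero, so $(f-f(0))(g-g(0))=0$ almost surely. Hence $\E fg=-f(0)g(0)$. Centering and the Cauchy--Schwarz inequality give
\[
(1-p)^2f(0)^2\le p\big(\E f^2-(1-p)f(0)^2\big),
\]
that is, $f(0)^2\le\E f^2/(M-1)$. The same holds for $g$. The maximal correlation of $w_i^b$ and $w_i^{b'}$ is thus at most $1/(M-1)$.

For independent pairs of variables, the maximal correlation of the two vectors equals the largest maximal correlation of a pair \citep{witsenhausen}. The same bound therefore holds for $w^b$ and $w^{b'}$. Applying it to each coordinate of $\rho_b$ and $\rho_{b'}$ in a basis that is orthonormal for $\|\cdot\|_\lambda$ gives
\[
\E\Big\|\frac1M\sum_b(\rho_b-\E\rho_b)\Big\|_\lambda^2\le\frac2M\E\|\rho_1\|_\lambda^2\le\frac2M\big(C\delta\sqrt{MV_0}+n^{-2}\big)^2 .
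\]
The error bound follows from the triangle inequality. The expected number of ordered pairs of indices in a common block is $n+n(n-1)/M\le n(s+1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
Take $B=1+(2\sup_y\ell(0,y)/\lambda)^{1/2}$ and $\mu=\lambda/2$. Assumptions~\ref{as:kernel}--\ref{as:fit} and Condition~\eqref{eq:size} then hold for all large $n$ and every dataset, with deterministic constants. By~\eqref{eq:V0} and $D\le1/\lambda$, the quantity $nV_0$ is uniformly bounded.

In the first case, $nV/M_n\le nV_0\cdot n/(M_ns_n)\to0$. In the second case, $\eps\to0$ and $\delta^2=D\eps\to0$. Theorems~\ref{thm:indep} and~\ref{thm:blocks}, together with $\|h\|_\HH^2\le\|h\|_\lambda^2/\lambda$, give $n\E\|\bar h-\hn\|_\HH^2\to0$. The limit distribution follows from~\eqref{eq:clt} and Slutsky's lemma.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:analytic}}

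For a function $f$ on $[1/2,1]$ and an integer $r\ge1$, define
\[
\partial_rf=\sum_{l=0}^r(-1)^{r-l}\binom rlf\Big(\frac12+\frac l{2r}\Big).
\]
One has $|\partial_rf|\le2^r\sup|f|$. If $f$ is smooth, then $\partial_rf=(2r)^{-r}f^{(r)}(\theta)$ for some $\theta\in[1/2,1]$. For the function $\psi(\theta)=\theta/(1+\theta)$, this gives
\begin{equation}\label{eq:difference}
|\partial_r\psi|\ge(2r)^{-r}\,r!\,2^{-r-1}\ge\tfrac12(4e)^{-r}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\pi_j=\pi(z_j)$, with $\pi\equiv1/M$ for the second design. Since $N\lambda\ge1/4$, the size constraint at $q_1=\dots=q_N=\lambda$ gives $\pi_0\le2s/n$, and $\pi_j\le4s/n$ for some $j\ge1$. Fix this $j$ and set $q_j=\lambda\theta$ with $\theta\in[1/2,1]$. Keep the other masses equal to $\lambda$, except for $q_0$. Then $h_0(j)=\psi(\theta)$.

One subsample is described by $n$ independent variables $U_i$, where $U_i=Z_i$ if observation $i$ is selected and $U_i=\varnothing$ otherwise. Their common law is affine in $\theta$, has a fixed support, and gives mass at least $1/2$ to $\varnothing$. Its Fisher information satisfies
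\[
\mathcal I=\frac{\pi_j\lambda}\theta+\frac{\pi_0\lambda^2}{q_0}+\frac{\lambda^2(\pi_0-\pi_j)^2}{\PP(U_i=\varnothing)}\le\lambda(3\pi_j+2\pi_0)\le\frac{16s\lambda}n .
\]
Let $\Psi$ be the value at $j$ of the statistic computed on this subsample, and put $g(\theta)=\E_\theta\Psi=\E_\theta\bar h(j)$. The accuracy assumption gives $|g-\psi|\le n^{-a/2}$ and $\Var(\bar h(j))\le1$.

Let $S_1,\dots,S_n$ be the scores of $U_1,\dots,U_n$, and let $E_r$ be their elementary symmetric polynomial of degree $r$. Each factor of the likelihood is affine in $\theta$, so
\[
g^{(r)}(\theta)=r!\,\E_\theta[\Psi E_r],\qquad\E_\theta E_r=0,\qquad\E_\theta E_r^2=\binom nr\mathcal I^r\le\frac{(16s\lambda)^r}{r!}.
\]

In the first design, conditioning on the data shows that $\Var(\Psi)\le M\Var(\bar h(j))\le M$, and we may center $\Psi$ in the formula for $g^{(r)}$. In the second design, the blocks are independent given the assignment. Hence $\E\Var(\Psi\mid\gamma)\le M\Var(\bar h(j))\le M$, where $\gamma$ is the vector of inclusion indicators of the block. Since $\pi$ is constant, $\E[E_r\mid\gamma]=0$, and we may center $\Psi$ conditionally on $\gamma$. In both cases, the Cauchy--Schwarz inequality gives
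\[
|g^{(r)}(\theta)|\le\sqrt{M\,r!\,(16s\lambda)^r}\le n^{a'/2}(16rs\lambda)^{r/2}.
\]

Combining this with~\eqref{eq:difference}, we obtain
\[
\tfrac12(4e)^{-r}\le|\partial_r(\psi-g)|+|\partial_rg|\le2^rn^{-a/2}+n^{a'/2}\Big(\frac{4s\lambda}r\Big)^{r/2}.
\]
Take $r=\lfloor(a/8)\log n\rfloor$. Since $\log(8e)<4$, the first term on the right is at most $\frac14(4e)^{-r}$ for large $n$. Therefore
\[
s\lambda\ge\frac r{64e^2}\,(16n^{a'})^{-1/r}\ge c\log n . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
The function $g_n(q)=\E_q\bar h_n(1)$ is a polynomial of degree at most $s_n$, and $|g_n-u|\le n^{-a/2}$ on $[0,1]$.

For the squared loss with $y=1$, one has $u(\lambda\theta)=\psi(\theta)$. The operator $\partial_r$ with $r=s_n+1$ annihilates $\theta\mapsto g_n(\lambda\theta)$. Then~\eqref{eq:difference} gives $\frac12(4e)^{-r}\le2^rn^{-a/2}$, which proves the first claim.

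If $s_n=O(\log n)$, the error of the best uniform approximation of $u$ by polynomials of degree $r$ decays exponentially in $r$. By Bernstein's theorem \citep[Chapter~7]{devore}, this implies that $u$ is real analytic on $[0,1]$. The stationarity condition reads $q\,\ell'(u(q),y)+\lambda u(q)=0$. Since $\ell'(0,y)\ne0$, it excludes $\ell'(u(q),y)=0$. Hence
\[
u'(q)=-\frac{\ell'(u(q),y)}{q\,\ell''(u(q),y)+\lambda}\ne0 .
\]
The inverse $u^{-1}$ is therefore analytic and positive on the open interval between $u(0)=0$ and $u(1)$. On this interval, $\ell'(v,y)=-\lambda v/u^{-1}(v)$ is analytic as well.
\end{proof}

\end{document}
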